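\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\var}{var}

\begin{document}
\allowdisplaybreaks
\title{Sharp Wasserstein Rates for Empirical Measures under Moment Conditions in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a distribution on a Banach space in the Wasserstein distance $W_p$, given a bound on the $q$th moment of a homogeneous functional $\rho$. For every convex $\rho$, all $1\le p<q\le\infty$ and every sample size, we determine the minimax risk up to constants depending only on $p$. It is an explicit function of the entropy numbers of $\{\rho\le1\}$, and the empirical measure attains it. For $q<2p$ we find the order of the risk without convexity. In general, homogeneity alone improves the sum over scales in the bound of Lei from an $\ell^1$ norm to an $\ell^2$ norm when $p>1$, and to an $\ell^{4/3}$ norm when $p=1$. Both exponents are optimal. In $\R^d$ we obtain the exact power of the logarithm in every boundary case, with constants independent of the dimension and the norm.
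\end{abstract}

\section{Introduction}
For $p\in[1,\infty)$ and Borel probability measures $\mu,\nu$ on a separable real Banach space $\X$, the \emph{Wasserstein distance} is
\[
W_p(\mu,\nu)=\inf\left\{(\E\|X-Y\|^p)^{1/p}:~X\sim\mu,~Y\sim\nu\right\}.
\]
Let $\hat\mu$ be the empirical measure of $n$ independent draws from $\mu$. We ask how large $W_p(\hat\mu,\mu)$ can be when only a moment of $\mu$ is controlled, and whether another estimator can do better.

Covering number bounds go back to Dudley \cite{Dudley} for $p=1$ and were extended to all $p$ in \cite{BLG,WB}. Moment conditions in $\R^d$ were treated in \cite{DSS,FG}. Lei \cite[Theorem 2.3]{Lei} joined the two approaches. He assumes $\|\rho(X)\|_q\le M_q$ for a homogeneous $\rho$ dominating the norm, and bounds $\E W_p^p(\hat\mu,\mu)$ by a double sum over the scales of $B=\{\rho\le1\}$ and over its dilates $2^jB$. He shows that the bound is sharp for two families of ellipsoids.

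Related work gives minimax lower bounds from packings \cite{SP}, refined tail conditions \cite{DM}, explicit constants \cite{Fournier}, and a passage from bounded to unbounded supports for general costs with an arbitrarily small loss in the moment order \cite{SH}. The closest general two-sided result is due to Boedihardjo \cite[Corollary 1.15]{Boe}. It determines the worst-case error of $\hat\mu$ on a compact metric space within a factor of order $\log n$.

In this paper we work in the setting of \cite{Lei} and replace both of its sums by smaller expressions. The resulting bound is matched by a minimax lower bound whenever $\rho$ is convex or $q<2p$.

\subsection{Motivating examples.}
\textit{Example 1. Anisotropic data with heavy tails.} A functional observation may have a few large principal components and many small ones. Its effective dimension then changes with the resolution, and no single exponent describes the covering numbers of $B$. To see how this interacts with the tails at a given sample size, one needs a formula whose constants do not depend on $B$.

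\textit{Example 2. Amplitude and shape.} Suppose that $X=AU$, where $A$ is a random amplitude and $U$ belongs to a family of shapes, such as the translates of a template or the sparse unit vectors. Here $B$ is star-shaped but not convex. Covering arguments treat $B$ as an arbitrary metric space, although mass can be relayed cheaply along its rays.

\subsection{Overview of results.}
Let $e_k$ be the $k$th entropy number of $B$, and define $r\in[p,\infty)$ by
\[
1/r=1/p-1/q .
\]
In Section \ref{sec:general} we show that, for $M_q=1$, the risk is governed by
\begin{equation}\label{eq:def}
\Psi_n(\theta)=\Big[\sum_{m\in\D_n}\frac mn\,\varphi_m(\theta)^r\Big]^{1/r},
\qquad
\varphi_m(\theta)^p=m^{-1/2}\left\|\big(k^{1/2}e_k^p\big)_{k\in\D_m}\right\|_{\ell^\theta},
\end{equation}
where $\D_n=\{1,2,4,\dots\}\cap[1,n]$. These quantities decrease as $\theta\in[1,\infty]$ increases. The usual sum over scales corresponds to $\theta=1$. Our exponents are
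\[
\begin{array}{l|cc}
 & p=1 & p>1\\ \hline
\text{homogeneous }\rho:~\theta_p & 4/3 & 2\\
\text{convex }\rho:~\theta_p^* & 2 & \infty
\end{array}
\]
For convex $\rho$ the minimax risk has order $\Psi_n(\theta_p^*)$. For $q<2p$ it has order $(n^{-1}\sum_{k\le n}e_k^r)^{1/r}$, with or without convexity.

In Section \ref{sec:euclid} we specialize to $\R^d$, where every logarithmic factor in \cite[Theorem 3.1]{Lei} is reduced to its exact order. In Section \ref{sec:function} we treat general ellipsoids and show that $\theta_p$ cannot be increased. Proofs are in the appendices.

\paragraph{Notation.}
$a\lesssim b$ means $a\le Cb$, where $C$ depends only on $p$ unless stated otherwise.\\
$a\asymp b$ means $a\lesssim b\lesssim a$.\\
$T=W_p^p$ is the transport cost, and $\mu_F=\mu(\,\cdot\mid F)$. Cells of $\mu$-measure zero are ignored.\\
$\|Z\|_p$ is the $L_p$ norm of a random variable, and $|z|$ is the maximum norm of $z\in\R^d$.\\
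$\var g$ is the total variation of a function $g$ on an interval.

\section{A general two-sided bound}\label{sec:general}
Let $\rho:\X\to[0,\infty]$ be a Borel function with $B=\{\rho\le1\}\ne\{0\}$. We always assume the two conditions of \cite{Lei}:
\begin{itemize}
\item[(\textbf{R1})] $\rho(ax)=|a|\rho(x)$ for $a\in\R$;
\item[(\textbf{R2})] $\|x\|\le\rho(x)$.
\end{itemize}
Some results also use convexity:
\begin{itemize}
\item[(\textbf{R3})] $\rho(x+y)\le\rho(x)+\rho(y)$.
\end{itemize}

\subsection{Entropy numbers and bounded support.}
Let $N_\eps(B)$ be the least number of closed $\eps$-balls with centers in $B$ that cover $B$. The entropy numbers are
\[
e_k=\inf\{\eps>0:N_\eps(B)\le k\},\qquad k\ge1 .
\]
They are positive and nonincreasing, and $e_1=\sup_{x\in B}\|x\|$ by symmetry.

\begin{proposition}\label{pro:star}
If $\mu(B)=1$, then $\E W_p^p(\hat\mu,\mu)\lesssim\varphi_n(\theta_p)^p$.
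\end{proposition}

\begin{proposition}\label{pro:convex}
If $\mu(B)=1$ and (R3) holds, then $\E W_p^p(\hat\mu,\mu)\lesssim\varphi_n(\theta_p^*)^p$.
\end{proposition}

To prove Proposition \ref{pro:star} we cut $B$ into thin radial tubes and expand a dual potential over them. At a given point, the terms of this expansion cannot have a large radial derivative at many scales at once. This is the source of the gain over $\theta=1$. For Proposition \ref{pro:convex} we use the fact that a convex set looks at most $\lfloor2p\rfloor$-dimensional above a certain scale, and more than $2p$-dimensional below it.

\subsection{Layers and the moment condition.}
For $q\in(p,\infty]$ let $\mathcal P_q=\{\mu:\|\rho(X)\|_q\le1\text{ for }X\sim\mu\}$, and put
\[
R_n^-=\inf_{\tilde\mu}\sup_{\mu\in\mathcal P_q}\E W_p(\tilde\mu,\mu),
\qquad
R_n^+=\sup_{\mu\in\mathcal P_q}\left[\E W_p^p(\hat\mu,\mu)\right]^{1/p}.
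\]
The infimum runs over all estimators based on $n$ observations, so $R_n^-\le R_n^+$. Replacing the moment bound $1$ by $M_q$ multiplies both risks by $M_q$.

\begin{lemma}\label{lem:transfer}
Let $\theta\in[1,\infty]$. Suppose that $\E W_p^p(\hat\mu,\mu)\lesssim\varphi_n(\theta)^p$ for all $n$ and all $\mu$ with $\mu(B)=1$. Then $R_n^+\lesssim\Psi_n(\theta)$.
\end{lemma}

The proof uses the layers $\{\rho\approx2^j\}$ of \cite{DSS,FG,Lei}. Markov's inequality would allow each layer to use the whole moment. We keep the joint constraint on the layers instead, and group them by the number of observations they are expected to receive.

\subsection{The main theorem.}
\begin{theorem}\label{thm:main}
Let $1\le p<q\le\infty$ and $n\ge1$, and let $\rho$ satisfy (R1) and (R2).
\begin{itemize}
\item[(a)] With constants depending only on $p$,
\[
\Psi_n(\infty)\lesssim R_n^-\le R_n^+\lesssim\Psi_n(\theta_p).
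\]
\item[(b)] If (R3) holds, then with constants depending only on $p$,
\[
R_n^-\asymp R_n^+\asymp\Psi_n(\theta_p^*).
\]
\item[(c)] If $q<2p$, then with constants depending only on $(p,q)$,
\[
R_n^-\asymp R_n^+\asymp\Big(\frac1n\sum_{k=1}^ne_k^r\Big)^{1/r}.
\]
\end{itemize}
\end{theorem}

No regularity of $(e_k)$ is assumed, and $\X$ and $\rho$ may change with $n$. For bounded supports, lower bounds of the type $\varphi_n(\infty)$ appear in \cite{SP,Boe}. Under a moment condition a single packing is not enough: we place packings of different sizes in many layers at once and keep them apart.

When $\rho$ is not convex and $q\ge2p$, we do not determine the risk for each individual $\rho$. Theorem \ref{thm:sharp} shows that (b) can then fail and that the exponent in the upper bound of (a) is optimal.

\section{Euclidean spaces: exact logarithmic factors}\label{sec:euclid}
\begin{theorem}\label{thm:euclid}
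Let $\X=\R^d$ with any norm, $\rho(x)=\|x\|$ and $D=d\vee2p$. With constants depending only on $(p,q)$,
\[
R_n^-\asymp R_n^+\asymp n^{-1/(D\vee r)}(\log2n)^{\zeta/p},
\]
where $\zeta=0$ outside the following cases.
\[
\begin{array}{l|c|c}
\text{Case} & \zeta & \text{Lei's exponent}\\ \hline
d<2p,\ q=2p & 1/2 & 1\\
d>2p,\ q=dp/(d-p) & p/d & 1\\
d=2p>2,\ q>2p & 0 & 1\\
d=2p>2,\ q=2p & 1/2 & 2\\
d=2p=2,\ q>2 & 1/2 & 1\\
d=2p=2,\ q=2 & 1 & 2
\end{array}
\]
\end{theorem}

\begin{remark}
The powers of $n$ are those of \cite{FG,Lei}. For $d=1$ and $q=2p$, the order of $R_n^+$ was found by Tran \cite{Tran}. The rate of the empirical measure in the fifth row is classical; see \cite{AKT,Tal92} and, for unbounded supports, \cite[Remark 3.2]{SH}.
\end{remark}

\section{Functional spaces}\label{sec:function}
\subsection{Convex moment conditions.}
Let $\X=\ell^2$ and $\rho(x)^2=\sum_i(x_i/\tau_i)^2$, where $1\ge\tau_1\ge\tau_2\ge\dots>0$. Then
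\[
e_k\asymp\sup_{i\ge1}(\tau_1\cdots\tau_i/k)^{1/i}
\]
with absolute constants \cite[Proposition 1.3.2]{CS}. Theorem \ref{thm:main}(b) therefore gives the risk explicitly and uniformly over all ellipsoids. If constants may depend on $\rho$, the formula simplifies.

\begin{corollary}\label{cor:infinite}
If (R3) holds and $B$ spans an infinite dimensional space, then $R_n^-\asymp R_n^+\asymp e_n$, with constants depending on $(p,q,\rho)$.
\end{corollary}

Polynomial and exponential decay of $\tau$ give the rates of \cite[Theorems 4.1 and 4.2]{Lei}, with lower bounds that hold for all estimators.

\subsection{Nonconvex moment conditions.}
\begin{theorem}\label{thm:sharp}
For every $p\ge1$ there is a $\rho$ on $\ell^2$ satisfying (R1) and (R2) such that $e_k\lesssim k^{-1/(2p)}$ and, for all $q>p$ and all large $n$,
\[
(R_n^-)^p\gtrsim n^{-1/2}(\log n)^{1/\theta_p}.
\]
\end{theorem}

For such $\rho$ and $q>2p$ we have $r<2p$, so $\Psi_n(\theta)^p\le C_{p,q}n^{-1/2}(\log 2n)^{1/\theta}$. Hence Theorem \ref{thm:main}(a) is false for every $\theta>\theta_p$. For example, take $p=1$, $q>2$ and $e_k\lesssim k^{-1/2}$. The worst possible risk is $n^{-1/2}(\log n)^{1/2}$ among convex $\rho$, and $n^{-1/2}(\log n)^{3/4}$ among homogeneous $\rho$.

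\appendix
\section{Background on transport and covering}\label{app:background}
\paragraph{Couplings.} The following constructions are standard; see \cite{DSS,FG,WB,Lei}. For a countable Borel partition $\A$, define the blurred measure $\mu^\A=\sum_{F\in\A}\hat\mu(F)\mu_F$. Let $N_F=n\hat\mu(F)$, and let $t_F(N)$ be the expected cost between $\mu_F$ and its empirical measure of size $N$. Conditioning on the counts and transporting within cells gives
\begin{equation}\label{eq:within}
\E T(\hat\mu,\mu^\A)\le n^{-1}\sum_{F\in\A}\E[N_F\,t_F(N_F)].
\end{equation}
Suppose the cells are the fibers of a map $\pi$ into $\R^d$, and $\|x-y\|\le K|\pi x-\pi y|$ whenever $\pi x\ne\pi y$. Then
\begin{equation}\label{eq:lift}
T(\mu^\A,\mu)\le K^p\,T(\pi_\#\hat\mu,\pi_\#\mu).
\end{equation}
Indeed, lift a coupling of the image measures by using $\mu_F\otimes\mu_{F'}$ between distinct cells and the identity coupling within a cell.

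Let $\A_{-1},\A_0,\dots,\A_L$ be successively finer finite partitions, with cells of diameter at most $\Delta_l$ at level $l$. If two probability measures $\alpha,\beta$ agree on the cells of $\A_{-1}$, then
\begin{equation}\label{eq:hier}
T(\alpha,\beta)\le\Delta_L^p+\sum_{l=0}^L\Delta_{l-1}^p\sum_{F\in\A_l}|\alpha(F)-\beta(F)|.
\end{equation}
To see this, match as much mass as possible in the finest cells, then in their parents, and so on. The unmatched mass passed up from $F$ is $|\alpha(F)-\beta(F)|$.

\paragraph{Low dimensions.} On an interval of length $b$, integrating the difference of the distribution functions gives $\E W_1(\hat\mu,\mu)\le bn^{-1/2}$. In the plane we use two published results.
\begin{itemize}
\item[(M1)] Every $\mu$ on $[0,1]^2$ satisfies $\E W_1(\hat\mu,\mu)\le C\sqrt{\log(2n)/n}$ \cite{Tal92,BL}.
\item[(M2)] The shortest matching between two independent samples of $n$ uniform points in $[0,1]^2$ has expected length at least $c\sqrt{n\log2n}$ \cite{AKT}.
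\end{itemize}

\paragraph{Covering.} Greedy selection gives $k+1$ points of $B$ at mutual distances greater than $e_k/2$. Conversely, $k+1$ points of $B$ at mutual distances at least $\delta$ force $e_k\ge\delta/2$.

Given finite nets of a set with radii $2^{-l}h$, $0\le l\le L$, let $p_l$ be Borel nearest-point maps onto them. The fibers of $p_l\circ\dots\circ p_L$ form nested partitions. At level $l$ the cells have diameter at most $4\cdot2^{-l}h$, and there are no more cells than net points.

For $e_n<\eps\le e_1$ put $\kappa(\eps)=\#\{k:e_k\ge\eps\}$. Then $1\le\kappa(\eps)<n$ and $N_\eps(B)\le2\kappa(\eps)$. For $h\le e_1$, $\eps_l=2^{-l}h$, $0<a\le1$ and $b\ge1$,
\begin{equation}\label{eq:count}
\sum_{l\ge0:\ \eps_l>e_n}\kappa(\eps_l)^a\eps_l^b\le4\sum_{k\in\D_n}k^a(e_k\wedge h)^b .
\end{equation}
Indeed, the indices with $k\le\kappa(\eps_l)<2k$ have $\eps_l\le e_k\wedge h$, and their $\eps_l^b$ decay geometrically.

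Finally, for any $\theta$, the definition \eqref{eq:def} shows that $\varphi=\varphi(\theta)$ satisfies
\begin{equation}\label{eq:phi}
m^{1/2}\varphi_m^p\text{ is nondecreasing},\qquad
e_m^p+e_1^pm^{-1/2}\lesssim\varphi_m^p,\qquad
\varphi_{m'}\lesssim\varphi_m\quad(m'\ge m).
\end{equation}
The last property follows from $\varphi_{m'}^p\le\varphi_m^p+4e_m^p$.

The next reduction uses a uniform quantization bound of the kind proved in \cite[Theorem 1.13]{Boe}.

\begin{lemma}\label{lem:round}
In proving $\E T(\hat\mu,\mu)\lesssim\varphi_n(\theta)^p$ for all $\mu$ on $B$, we may assume that $\mu$ consists of atoms of mass at least $1/n$.
\end{lemma}
\begin{proof}
If $e_n=e_1$ the bound is trivial. Otherwise take nested partitions from minimal nets of radii $\eps_l=2^{-l}e_1>e_n$. Order the finest cells so that every coarser cell is a consecutive block. Round the cumulative masses down to multiples of $1/n$, and put each resulting increment at one point of its cell. This defines $\nu$ with $|\mu(F)-\nu(F)|\le1/n$ for all cells $F$. By \eqref{eq:hier} and \eqref{eq:count},
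\[
T(\mu,\nu)\lesssim e_n^p+n^{-1}\sum_{k\in\D_n}ke_k^p\lesssim\varphi_n(\infty)^p .
\]
Sampling from an optimal coupling gives $\E T(\hat\mu,\hat\nu)\le T(\mu,\nu)$. The triangle inequality completes the reduction.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}
\subsection{Three auxiliary lemmas.}
In this subsection $\mu$ consists of atoms of mass at least $1/n$, and $\sigma=n^{-1}\sum_i\eta_i\delta_{X_i}$, where the $\eta_i$ are independent random signs. Fix a probability measure $\lambda$ with bounded support. A pair of functions $(G,s)$ on $\X$ is \emph{admissible} if $s\ge0$ is $1$-Lipschitz, $\int G\,d\lambda=0$, and
\begin{equation}\label{eq:adm}
|G(x)-G(y)|\le\|x-y\|\,(s(x)+\|x-y\|)^{p-1}\qquad\text{for all }x,y .
\end{equation}
The first lemma regularizes a Kantorovich potential by the classical Hopf--Lax inf-convolution.

\begin{lemma}\label{lem:dual}
Suppose a random function $V\ge0$ and a random variable $Z$ satisfy
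\[
\int G\,d\sigma\le\int s^{p-1}V\,d\mu+Z
\]
simultaneously for all admissible pairs, with $V=0$ if $p=1$. Then $\E T(\hat\mu,\mu)\lesssim\E\int V^pd\mu+\E Z$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the support of an optimal coupling of $\mu$ and $\hat\mu$. Duality gives $f$ and $g$ on the respective supports with $f(x)-g(y)\le\|x-y\|^p$, and with equality on $\Gamma$. Put
\[
G(z)=\min_y\{g(y)+2^p\|z-y\|^p\},\qquad s(z)=\min_{(x,y)\in\Gamma}\{\|z-x\|+\|x-y\|\}.
\]
We have $G\ge f$ and $G\le g$ where these are defined. Thus $T=T(\hat\mu,\mu)\le\int G\,d(\mu-\hat\mu)$. Also $s$ is $1$-Lipschitz and $\int s^pd\mu\le T$.

Let $y$ attain $G(z)$ and let $(x',y')$ attain $s(z)$. Since $g(y')\le f(x')\le g(y)+\|x'-y\|^p$,
\[
2^p\|z-y\|^p\le\|x'-y\|^p+2^p\|z-y'\|^p\le2^{p-1}\|z-y\|^p+3\cdot2^{p-1}s(z)^p .
\]
Hence $\|z-y\|\le3s(z)$. Using $y$ as a competitor at $z'$ gives
\[
G(z')-G(z)\le p2^p\|z-z'\|(3s(z)+\|z-z'\|)^{p-1}.
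\]
Exchanging $z$ and $z'$ and using the Lipschitz property of $s$, we see that $(G/C,s)$ is admissible after adding a constant to $G$, for some $C=C(p)$. Therefore
\[
T\le2T-\int s^pd\mu\le\sup_{(G,s)\text{ admissible}}\Big\{2C\int G\,d(\mu-\hat\mu)-\int s^pd\mu\Big\}.
\]
By symmetrization, $\E T\le\E\sup\{4C\int G\,d\sigma-\int s^pd\mu\}$. Now apply the hypothesis and Young's inequality.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $p>1$. Consider nested partitions indexed by $k\ge0$, and put $\eps_Q=2^{-k}$ for a cell $Q$ of level $k$. Suppose $\sum\eps_Q^{2p}\le\Pi$ for every family of disjoint cells. If $Z_Q\ge0$ and $\|Z_Q\|_p\lesssim\sqrt{\mu(Q)/n}$, then
\[
U=\sum_Q\frac{\eps_QZ_Q}{\mu(Q)}\mathbf 1_Q\qquad\text{satisfies}\qquad\E\int U^pd\mu\lesssim\sqrt{\Pi/n}.
\]
\end{lemma}
\begin{proof}
For $i\ge0$ let $\mathcal F_i$ consist of the cells with $2^i\le n\mu(Q)<2^{i+1}$ that have no ancestor with this property. These cells are disjoint. Since $\eps_Q$ decays geometrically along a branch,
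\[
\|U(x)\|_p\lesssim\sum_{i\ge0}2^{-i/2}\sum_{Q\in\mathcal F_i}\eps_Q\mathbf 1_Q(x).
\]
By Cauchy--Schwarz, $\sum_{Q\in\mathcal F_i}\eps_Q^p\mu(Q)\le(2^{i+1}\Pi/n)^{1/2}$. Apply Minkowski's inequality in $L_p(\mu)$ and note that $\sum_i2^{-i/2+i/(2p)}<\infty$.
\end{proof}

The third lemma uses the stopping times familiar from martingale variation inequalities \cite{PX}.

\begin{lemma}\label{lem:radial}
Let $C$ be a nonempty subset of the support of $\mu$, let $I$ be an interval containing the norms of its points, and let $\alpha>0$. There are $Z_C,Y_C\ge0$ with $\|Z_C\|_p\lesssim\sqrt{\mu(C)/n}$ and $\E Y_C\le\mu(C)/(n\alpha)$ such that, for all $g$ of bounded variation on $I$,
\begin{align}
\Big|\int_Cg(\|x\|)\,d\sigma\Big|&\le Z_C(\sup|g|+\var g),\label{eq:abel}\\
\Big|\int_Cg(\|x\|)\,d\sigma\Big|&\le\alpha(\sup|g|+\var g)+Y_C\sup|g|.\label{eq:jump}
\end{align}
\end{lemma}
\begin{proof}
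Given the sample, $F(t)=\sigma(C\cap\{\|x\|\le t\})$ is a martingale with finitely many steps, starting from $0$. Summation by parts gives \eqref{eq:abel} with $Z_C=\sup|F|$. The inequalities of Doob and Khintchine give $\|Z_C\|_p\lesssim n^{-1}\|N_C^{1/2}\|_p$, where $N_C$ is binomial with mean $n\mu(C)\ge1$. This proves the bound on $Z_C$.

Let $\tilde F$ start at $0$ and be reset to $F$ whenever the two differ by more than $\alpha$. Then $|F-\tilde F|\le\alpha$. The jumps of $\tilde F$ exceed $\alpha$ in size and are increments of $F$ between successive stopping times. By orthogonality, $Y_C=\var\tilde F$ satisfies $\E Y_C\le\E F(\infty)^2/\alpha=\mu(C)/(n\alpha)$. Integrating against $d\tilde F$ directly and against $d(F-\tilde F)$ by parts gives \eqref{eq:jump}.
\end{proof}

\subsection{Star-shaped supports.}
\begin{proof}[Proof of Proposition \ref{pro:star}]
Apply Lemma \ref{lem:round}, rescale so that $e_1=1$, and put $\eps_k=2^{-k}$. The claim is trivial if $8e_n\ge1$. Otherwise let $L\ge0$ be the largest integer with $\eps_L>8e_n$, so that $\eps_L\le16e_n$.

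\textit{Step 1: tubes and boxes.} For $0\le a\le L$ let $J_a=(\eps_{a+1},\eps_a]$, and let $S_a$ be the set of atoms of $\mu$ with norm in $J_a$. For $a\le k\le L$ choose a maximal $2^{a-k}$-separated subset $\mathcal N_{a,k}$ of the directions $\{x/\|x\|:x\in S_a\}$. For each $a$, these nets give nested partitions of the directions into cells of diameter at most $4\cdot2^{a-k}$.

A \emph{tube} $C$ of level $k$ consists of the points of some $S_a$, $a\le k$, whose directions lie in one cell of level $k$. Put $K_C=2^{k-a}$. Cutting $C$ according to $\|x\|\in(i\eps_k,(i+1)\eps_k]$ gives at most $K_C$ \emph{boxes}. Together with the central box $\{\|x\|\le\eps_{k+1}\}$, the boxes of level $k$ partition the support, and these partitions are nested. Their cardinalities are at most
\[
n_k=1+\sum_{a\le k}2^{k-a}\,\#\mathcal N_{a,k}.
\]
Consider the origin and the points $tu$ with $a\le k$, $u\in\mathcal N_{a,k}$ and $t\in(\eps_{a+2},\eps_{a+1}]\cap\eps_{k+2}\mathbb Z$. There are $n_k$ of them, and they lie in $B$ by (R1). They are $\eps_{k+2}$-separated: compare norms when the values of $t$ differ, and directions when they agree. Hence $n_k\le2\kappa(\eps_k/8)$. With $h_k=n_k\eps_k^{2p}$, \eqref{eq:count} gives
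\begin{equation}\label{eq:hk}
n^{-1/2}\Big(\sum_{k=0}^Lh_k^{\theta_p/2}\Big)^{1/\theta_p}\lesssim\varphi_n(\theta_p)^p .
\end{equation}

\textit{Step 2: expansion of the potential.} Let $(G,s)$ be admissible with $\lambda=\delta_0$. For a tube $C\subseteq S_a$ of level $k$, let $\nu_C$ be the law of $X/\|X\|$ under $\mu_C$. Let $\nu_C^+$ be the corresponding law for its parent tube, with $\nu_C^+=0$ if $k=a$. Define
\[
g_C(t)=\int G(tu)\,(\nu_C-\nu_C^+)(du),\qquad t\in J_a .
\]
Fix a direction $u_C$ of $C$ and put $s_C(t)=s(tu_C)$. All points $tu$ in this integral are within $8\eps_k$ of $tu_C$. From \eqref{eq:adm}, and from $G(0)=0$ when $k=a$,
\begin{equation}\label{eq:gC}
|g_C|\lesssim\eps_k(s_C+\eps_k)^{p-1},\qquad
|g_C'(t)|\le\int s(tu)^{p-1}(\nu_C+\nu_C^+)(du)\quad\text{a.e.}
\end{equation}
The sum $G_L(x)=\sum_{C\ni x}g_C(\|x\|)$ telescopes. It is an average of $G$ over points within $4\eps_L$ of $x$; on the central box of level $L$ it equals $0=G(0)$. Since $|\sigma|\le\hat\mu$,
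\begin{equation}\label{eq:rem}
\Big|\int(G-G_L)\,d\sigma\Big|\lesssim\eps_L^p+\int s^{p-1}V_0\,d\mu,\qquad V_0=\eps_L\frac{d\hat\mu}{d\mu}.
\end{equation}
For $p=1$ the right side equals $2\eps_L$. For $p>1$ we have $\E\int V_0^pd\mu\lesssim\eps_L^p$, because each atom has expected count at least one. In Lemma \ref{lem:dual} this remainder thus contributes $O(e_n^p)$, and it remains to bound $\sum_C\int_Cg_C(\|x\|)\,d\sigma$.

Fix deterministic $\tau_0,\dots,\tau_L>0$, and write $k=k(C)$ for the level of $C$. Apply \eqref{eq:jump} on $C$ with $\alpha=\tau_k\mu(C)/(\eps_k^pK_C)$, and put $Y=\sum_C\eps_k^pY_C$. Whenever $\sup|f_C|\lesssim\eps_k^p$ and $\var f_C\lesssim\eps_k^pK_Cw_C$ for some numbers $w_C\ge0$, we get
\begin{equation}\label{eq:tubes}
\sum_C\Big|\int_Cf_C(\|x\|)\,d\sigma\Big|\lesssim\sum_C\tau_k\,\mu(C)(K_C^{-1}+w_C)+Y,
\qquad \E Y\le\sum_{k=0}^L\frac{h_k}{n\tau_k}.
\end{equation}
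The variable $Y$ does not depend on the $f_C$. Also $\sum_C\mu(C)K_C^{-1}\le\sum_a\mu(S_a)\sum_{k\ge a}2^{a-k}\le2$.

\textit{Step 3: the case $p=1$.} Take $f_C=g_C$, and let $w_C$ be the average of $|g_C'|$ over $J_a$. For almost every $t\in J_a$, the numbers $g_C'(t)$ are the martingale differences of the function $u\mapsto\partial_tG(tu)$ along the partitions of the directions. This function is bounded by $1$, so $\sum_{C\subseteq S_a}\mu(C)g_C'(t)^2\le\mu(S_a)$. Hence $\sum_C\mu(C)w_C^2\le1$.

By Cauchy--Schwarz, the sum on the right of \eqref{eq:tubes} is $O((\sum_k\tau_k^2)^{1/2})$. Let $H=\sum_kh_k^{2/3}$ and choose $\tau_k=n^{-1/2}H^{1/4}h_k^{1/3}$. Then this sum and $\E Y$ are both $O(n^{-1/2}H^{3/4})$. Lemma \ref{lem:dual} and \eqref{eq:hk} finish this case.

\textit{Step 4: the case $p>1$.} Let $\chi$ equal $1$ on $[0,10]$ and $0$ on $[20,\infty)$, and be affine in between. Split
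\[
g_C=f_C+\tilde f_C,\qquad f_C=\chi(s_C/\eps_k)\,g_C .
\]
By \eqref{eq:gC}, $\sup|f_C|\lesssim\eps_k^p$. For $u$ in the support of $\nu_C+\nu_C^+$, we have $s(tu)\le28\eps_k$ where $s_C(t)\le20\eps_k$, and $s(tu)\ge2\eps_k$ where $s_C(t)\ge10\eps_k$. As $s_C$ is $1$-Lipschitz, the product rule gives
\[
|f_C'(t)|\lesssim\eps_k^{p-1}\int\omega\big(s(tu)/\eps_k\big)(\nu_C+\nu_C^+)(du),\qquad\omega(v)=v^{p-1}\mathbf 1(v\le28).
\]
Let $w_C$ be the average of the last integral over $t\in J_a$. Then $\var f_C\lesssim\eps_k^pK_Cw_C$.

For fixed $a$ and $k$, the measure $\sum_C\mu(C)(\nu_C+\nu_C^+)$ is at most twice the image of $\mu|_{S_a}$ under $x\mapsto x/\|x\|$. This image does not depend on $k$. Since $p>1$, we also have $\sum_k\omega(v/\eps_k)\lesssim1$ uniformly in $v\ge0$. Therefore
\[
\sum_C\mu(C)w_C\lesssim1 .
\]
Let $\Pi=\sum_kh_k$ and choose all $\tau_k=\sqrt{\Pi/n}$. By \eqref{eq:tubes}, the $f_C$ contribute $O(\sqrt{\Pi/n}+Y)$, where $\E Y\le\sqrt{\Pi/n}$.

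Now let $Q\subseteq C$ be a box of level $k$, with radial interval $I\subseteq J_a$. If $\tilde f_C$ does not vanish on $I$, then $s_C>10\eps_k$ somewhere on $I$. We have $\|x-tu_C\|\le5\eps_k$ for $x\in Q$ and $t\in I$. Hence $s(x)\ge5\eps_k$ and $s_C(t)+\eps_k\lesssim s(x)$. By \eqref{eq:gC}, the supremum and the variation of $\tilde f_C$ on $I$ are $O(\eps_k\min_Qs^{p-1})$. Applying \eqref{eq:abel} on each box gives
\[
\sum_C\Big|\int_C\tilde f_C(\|x\|)\,d\sigma\Big|\lesssim\sum_Q\eps_QZ_Q\min_Qs^{p-1}\le\int s^{p-1}U\,d\mu ,
\]
with $U$ as in Lemma \ref{lem:tree}. That lemma gives $\E\int U^pd\mu\lesssim\sqrt{\Pi/n}$. By Lemma \ref{lem:dual}, $\E T(\hat\mu,\mu)\lesssim e_n^p+\sqrt{\Pi/n}$, and \eqref{eq:hk} concludes the proof.
\end{proof}

\subsection{Convex supports.}
We first treat a cube, and then reduce the general case to it.

\begin{lemma}\label{lem:cube}
If $p>1$ and $d\le2p$, every $\mu$ on $[-1,1]^d$ satisfies $\E T(\hat\mu,\mu)\lesssim n^{-1/2}$.
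\end{lemma}
\begin{proof}
Use the maximum norm. The cube has $\varphi_n(\infty)^p\asymp n^{-1/2}$, so Lemma \ref{lem:round} applies. Then move $\mu$ into $[0,1)^d$ by a translation and a dilation, and let $\lambda$ be Lebesgue measure on $[0,1)^d$. For a dyadic cube $Q$ of side $\eps_Q$, let $Z_Q$ be the sum of $|\sigma(Q')|$ over its children $Q'$. Then $\|Z_Q\|_p\lesssim\sqrt{\mu(Q)/n}$. Expanding an admissible $G$ in its Lebesgue averages over dyadic cubes and using the Poincar\'e inequality gives
\begin{equation}\label{eq:haar}
\int G\,d\sigma\lesssim\sum_Q\eps_QZ_Q\int s^{p-1}d\lambda_Q .
\end{equation}
We replace $\lambda_Q$ by $\mu_Q$. For $j\ge1$ let $H_j(Q)=\sum_F(\lambda_Q(F)^{1/2}-\mu_Q(F)^{1/2})^2$, where $F$ runs over all dyadic subcubes of side $2^{-j}\eps_Q$, including those of $\mu$-measure zero. Put $H_j(Q)=0$ for $j\le0$. For every integer $j$,
\[
\lambda_Q(s>2^{1-j}\eps_Q)\le2\mu_Q(s>2^{-j}\eps_Q)+2H_j(Q).
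\]
For $j\ge1$, this follows by summing over the subcubes that meet the set on the left, since $s>2^{-j}\eps_Q$ on each of them. For $j\le0$, argue in the same way with $Q$ itself. Multiplying by $(2^{-j}\eps_Q)^{p-1}$ and summing over $j$ yields
\[
\int s^{p-1}d\lambda_Q\lesssim\int s^{p-1}d\mu_Q+\eps_Q^{p-1}\beta_Q,\qquad\beta_Q=\sum_{j\ge1}2^{-(p-1)j}H_j(Q).
\]
Insert this in \eqref{eq:haar}. Since $\eps_Q^{2p}\le\lambda(Q)$, Lemma \ref{lem:dual} and Lemma \ref{lem:tree} with $\Pi=1$ give
\[
\E T(\hat\mu,\mu)\lesssim n^{-1/2}\Big(1+\sum_Q\sqrt{\lambda(Q)\mu(Q)}\,\beta_Q\Big).
\]
Let $a_k\in[0,1]$ be the sum of $\sqrt{\lambda(Q)\mu(Q)}$ over level $k$. The sum of $\sqrt{\lambda(Q)\mu(Q)}H_j(Q)$ over level $k$ equals $2(a_k-a_{k+j})$, so its sum over all levels is at most $2j$. Finally $\sum_jj2^{-(p-1)j}<\infty$.
\end{proof}

\begin{lemma}\label{lem:geometry}
Assume (R3). There are numbers $e_1=b_1\ge b_2\ge\dots\ge0$ and linear maps $L_d:\X\to\R^d$ with $|L_dx|\le\|x\|$ such that the following hold, with constants depending only on $d$.
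\begin{itemize}
\item[(i)] $L_dB\subseteq P_d:=\prod_{i\le d}[-b_i,b_i]$, and $\|x-y\|\lesssim|L_d(x-y)|+b_{d+1}$ for $x,y\in B$.
\item[(ii)] If $b_d>0$, then $L_d$ has a linear right inverse $S_d$ with $|z|\le\|S_dz\|\lesssim|z|$ and $S_d(c_dP_d)\subseteq B$, where $c_d>0$ depends only on $d$.
\item[(iii)] $e_k\wedge b_d\lesssim(m/k)^{1/d}e_m$ for $k\le m$.
\end{itemize}
Moreover, when $p=1$, with absolute constants,
\begin{equation}\label{eq:phi2}
\varphi_m(2)\asymp e_m+m^{-1/2}\big(b_1+\sqrt{b_1b_2\log2m}\big).
\end{equation}
\end{lemma}
\begin{proof}
Start with $V_0=\{0\}$. Put $b_i=\sup_{x\in B}\operatorname{dist}(x,V_{i-1})$, choose $v_i\in B$ at distance at least $b_i/2$ from $V_{i-1}$, and let $V_i=V_{i-1}+\R v_i$. Choose a functional $\ell_i$ of norm one that vanishes on $V_{i-1}$ and has $\ell_i(v_i)=\operatorname{dist}(v_i,V_{i-1})$. If $b_i=0$, take $v_i=0$ and $\ell_i=0$, and omit this index from the matrices below. Let $L_d=(\ell_1,\dots,\ell_d)$. Clearly $|\ell_i|\le b_i$ on $B$.

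Subtract from $v_j$ a nearest point of $V_{j-1}$ and normalize, obtaining a unit vector $u_j$. The matrices $(\ell_i(u_j))$ and $(\ell_i(v_j)/b_i)$ are triangular, with entries in $[-1,1]$ and diagonal entries at least $1/2$. Their inverses are thus bounded in terms of $d$. The first matrix shows that $\|v\|\lesssim|L_dv|$ on $V_d$. This gives (i), since $x-y$ is within $2b_{d+1}$ of $V_d$. With $S_d=(L_d|_{V_d})^{-1}$, the second matrix shows that $S_d(c_dP_d)$ lies in the convex hull of the $\pm v_j$. This gives (ii).

For (iii) assume $b_d>0$. Choose $t\asymp e_k\wedge b_d$ so small that $S_d[0,t]^d$ lies in $B$ and in the ball of radius $e_k/8$. Take $x_0,\dots,x_k\in B$ at mutual distances above $e_k/2$, and a grid of $N^d$ points $z\in[0,t]^d$ with spacing $t/N$, where $N=\lceil(m/k)^{1/d}\rceil$. The points $(x_i+S_dz)/2$ belong to $B$, number at least $m+1$, and are separated by $(e_k/8)\wedge(t/2N)$. Hence $e_m\gtrsim t/N$.

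For \eqref{eq:phi2}, comparing areas in $L_2B\supseteq c_2P_2$ gives $ke_k^2\gtrsim b_1b_2$ (trivially so if $b_2=0$). With \eqref{eq:phi} this proves the lower estimate. Conversely, $P_2$ is covered by $k$ squares of side $4(b_1/k+\sqrt{b_1b_2/k})$. By (i),
\[
e_k\lesssim b_1/k+\sqrt{b_1b_2/k}+(e_k\wedge b_3).
\]
Bound the last term by (iii) with $d=3$, and sum $ke_k^2$ over $\D_m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:convex}]
Let $d=\lfloor2p\rfloor$ and $h=b_{d+1}\vee e_n$. Define $\pi x\in P_d$ by rounding the coordinates of $L_dx$ toward zero to multiples of $h$. Let $\A$ be the partition of $B$ into fibers of $\pi$. By Lemma \ref{lem:geometry}(i), its cells have diameter $O(h)$, and \eqref{eq:lift} holds with $K\lesssim1$. A subset of $B$ of diameter at most $4h$ meets at most $7^d$ cells.

\textit{Fine scales.} We claim that $\E T(\hat\mu,\mu^\A)\lesssim e_n^p$. This is immediate if $h=e_n$. Otherwise take nested partitions from minimal nets of radii $\eps_l=2^{-l}h>e_n$, and intersect them with $\A$. The resulting $\A_l$ has $O(\kappa(\eps_l))$ cells, so
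\[
\E\sum_{F\in\A_l}|\hat\mu(F)-\mu^\A(F)|\le2\E\sum_{F\in\A_l}|\hat\mu(F)-\mu(F)|\lesssim\sqrt{\kappa(\eps_l)/n}.
\]
By \eqref{eq:hier} with $\A_{-1}=\A$, \eqref{eq:count} and Lemma \ref{lem:geometry}(iii),
\[
\E T(\hat\mu,\mu^\A)\lesssim e_n^p+\sum_{k\in\D_n}(k/n)^{1/2}(e_k\wedge b_{d+1})^p
\lesssim e_n^p\sum_{k\in\D_n}(k/n)^{\frac12-\frac p{d+1}}\lesssim e_n^p ,
\]
because $d+1>2p$.

\textit{Coarse scales.} By \eqref{eq:lift} it remains to bound $\E T(\hat\nu,\nu)$ for $\nu=\pi_\#\mu$, a measure on $P_d$. For $p>1$, Lemma \ref{lem:cube} gives $O(e_1^pn^{-1/2})$, and \eqref{eq:phi} concludes.

For $p=1$ we have $d=2$. If $b_2=0$, the one-dimensional bound gives $O(b_1n^{-1/2})$. Otherwise cut $P_2$ into $\lceil b_1/b_2\rceil$ vertical strips of width $2b_2$, the last possibly narrower. By \eqref{eq:within}, (M1) and Cauchy--Schwarz, the cost within strips is $O(\sqrt{b_1b_2\log(2n)/n})$. By \eqref{eq:lift}, applied to the map sending a strip to its left abscissa, the cost between strips is $O(b_1n^{-1/2})$. Now use \eqref{eq:phi2}.
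\end{proof}

\subsection{Unbounded supports.}
\begin{proof}[Proof of Lemma \ref{lem:transfer}]
For $q=\infty$ the claim follows from \eqref{eq:phi}. Let $q<\infty$ and $\mu\in\mathcal P_q$. Let $\A$ consist of $F_0=B$ and $F_j=\{2^{j-1}<\rho\le2^j\}$, $j\ge1$. Put $w_j=\mu(F_j)$ and $N_j=n\hat\mu(F_j)$. Since $2^j\le1+2\rho$ on $F_j$, we have $\sum_j2^{qj}w_j\le3^q$.

Let $m_j$ be the largest element of $\D_n$ not exceeding $1\vee nw_j$. By \eqref{eq:phi}, $N\varphi_N^p\lesssim(m+N)\varphi_m^p$ for all $m,N\ge1$. Since $m_j\mathbb P(N_j\ge1)\le nw_j$, \eqref{eq:within} and the hypothesis, applied on $2^jB$, give
\begin{equation}\label{eq:layers}
\E T(\hat\mu,\mu^\A)\lesssim\sum_j2^{pj}w_j\varphi_{m_j}^p .
\end{equation}
Leaving the common mass of $\mu^\A$ and $\mu$ in place gives $T(\mu^\A,\mu)\lesssim e_1^p\sum_j2^{pj}|N_j/n-w_j|$. Moreover
\[
\E|N_j/n-w_j|\le(2w_j)\wedge\sqrt{w_j/n}\le2w_jm_j^{-1/2}.
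\]
By \eqref{eq:phi}, the bound \eqref{eq:layers} therefore holds for $\E T(\hat\mu,\mu)$ as well.

For $m\in\D_n$ let $a_m=\sum_{j:m_j=m}2^{qj}w_j$. These layers have $w_j\le2m/n$. Splitting them according to whether $2^j\le t$ gives, for every $t>0$,
\[
\sum_{j:m_j=m}2^{pj}w_j\le4t^pm/n+t^{p-q}a_m .
\]
If $a_m>0$, the choice $t^q=na_m/m$ makes the right side $5a_m^{p/q}(m/n)^{p/r}$. Since $p/q+p/r=1$, H\"older's inequality yields
\[
\E T(\hat\mu,\mu)\lesssim\Big(\sum_ma_m\Big)^{p/q}\Psi_n(\theta)^p\le3^p\Psi_n(\theta)^p.\qedhere
\]
\end{proof}

\section{Proofs of the lower bounds and the main theorem}\label{app:lower}
We use two reductions. The first is a form of Assouad's method \cite[Chapter 2]{Tsy}.

\begin{lemma}\label{lem:assouad}
Suppose $\sum_iw_i\delta_{x_i}+(1-\sum_iw_i)\delta_0\in\mathcal P_q$, where $w_i\ge1/(3n)$. Suppose each $x_i$ is at distance at least $\Delta_i>0$ from $0$ and from the other points. Then $(R_n^-)^p\gtrsim\sum_i\Delta_i^p\sqrt{w_i/n}$.
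\end{lemma}
\begin{proof}
Put $v_i=\frac18\sqrt{w_i/n}\le w_i/4$. For a binary vector $z$, let $\mu_z\in\mathcal P_q$ give mass $w_i/4+z_iv_i$ to $x_i$, and the rest, which is at least $1/2$, to $0$. Changing $z_i$ produces a $\chi^2$ divergence of at most $6v_i^2/w_i=3/(32n)$. By Pinsker's inequality, the corresponding laws of the sample are within total variation distance $1/2$.

Given an estimator $\tilde\mu$, let $\tilde z$ minimize $W_p(\tilde\mu,\mu_z)$ over $z$. For uniformly random $z$ we get $\mathbb P(\tilde z_i\ne z_i)\ge1/4$. When $\tilde z_i\ne z_i$, any coupling of $\mu_{\tilde z}$ and $\mu_z$ moves mass at least $v_i$ into or out of $x_i$. Each move has two endpoints, so
\[
2^pT(\tilde\mu,\mu_z)\ge T(\mu_{\tilde z},\mu_z)\ge\Lambda/2,\qquad\Lambda=\sum_i\Delta_i^pv_i\mathbf 1(\tilde z_i\ne z_i).
\]
With $S=\sum_i\Delta_i^pv_i$ we have $\Lambda\le S$ and $\E\Lambda\ge S/4$. Thus $\E\Lambda^{1/p}\ge S^{1/p}/4$.
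\end{proof}

\begin{lemma}\label{lem:resample}
Let $p=1$ and $N\le3n$. Let $\xi_1,\dots,\xi_N$ be independent bounded random points such that $\mu=(3n)^{-1}\sum_l\delta_{\xi_l}+(1-N/(3n))\delta_0$ always belongs to $\mathcal P_q$. If the $\xi_l'$ are independent copies, then
\[
R_n^-\ge\frac1{9n}\,\E\sup_{f\ 1\text{-Lipschitz}}\sum_l\big(f(\xi_l)-f(\xi_l')\big).
\]
\end{lemma}
\begin{proof}
Use the random $\mu$ as a prior, and generate the sample by drawing labels independently of the $\xi_l$. Each label is missed with the same probability $(1-1/(3n))^n\ge2/3$. Form $\mu'$ by replacing $\xi_l$ with $\xi_l'$ for all missed labels. The sample has the same joint law with $\mu'$ as with $\mu$, so $2\E W_1(\tilde\mu,\mu)\ge\E W_1(\mu,\mu')$ for any estimator $\tilde\mu$. Apply Kantorovich--Rubinstein duality, and then Jensen's inequality to the indicators of the missed labels.
\end{proof}

The next lemma divides the mass among layers. For a nonnegative sequence $\psi$, write $\langle\psi\rangle=[\sum_{m\in\D_n}(m/n)\psi_m^r]^{1/r}$.

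\begin{lemma}\label{lem:allocate}
Suppose $\langle\psi\rangle>0$ and $m^{1/2}\psi_m^p$ is nondecreasing on $\D_n$. There are a finite set $J$ of nonnegative integers and numbers $m_j\in\D_n$, $j\in J$, with the following properties.
\begin{itemize}
\item[(i)] Placing mass at most $m_j/(3n)$ in $16^jB$ for each $j\in J$, and the rest at $0$, gives a member of $\mathcal P_q$.
\item[(ii)] $\sum_{j\in J}16^{pj}m_j\psi_{m_j}^p\gtrsim n\langle\psi\rangle^p$.
\item[(iii)] If $\psi$ is nonincreasing, then $m_j$ is decreasing in $j$.
\end{itemize}
\end{lemma}
\begin{proof}
For $q=\infty$ take $J=\{0\}$ and $m_0=\max\D_n$; then (ii) holds because $m\psi_m^p$ grows geometrically on $\D_n$. For $q<\infty$ put $t_m=(\psi_m/\langle\psi\rangle)^{r/q}$, so that
\[
\sum_{m\in\D_n}mt_m^q=n,\qquad\sum_{m\in\D_n}t_m^p\,m\psi_m^p=n\langle\psi\rangle^p .
\]
Let $j(m)=\lfloor\log_{16}(1\vee t_m)\rfloor$, let $J$ be its range, and let $m_j$ be the largest $m$ with $j(m)=j$. Then $\sum_jm_j16^{qj}\le\sum_mm(1+t_m^q)\le3n$, which proves (i). Geometric growth gives $\sum_{m:j(m)=j}m\psi_m^p\le4m_j\psi_{m_j}^p$. Together with $t_m\le16^{j(m)+1}$ this proves (ii). If $\psi$ is nonincreasing, so is $j(m)$, which proves (iii).
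\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds in (a) and (b) follow from Propositions \ref{pro:star} and \ref{pro:convex} and Lemma \ref{lem:transfer}.

\textit{Lower bound in (a).} The sequence $\psi=\varphi(\infty)$ is nonincreasing on $\D_n$, since $\psi_{2m}^p=(2^{-1/2}\psi_m^p)\vee e_{2m}^p$. Apply Lemma \ref{lem:allocate} to it. Let $k_j$ be the smallest maximizer of $k^{1/2}e_k^p$ over $\D_{m_j}$. Then $k_j$ is nonincreasing in $j$, so
\[
\Delta_j=16^je_{k_j}/8
\]
is increasing in $j$.

Fix $j$ and write $k=k_j$. Maximality gives $e_{\lceil k/2\rceil}\le\sqrt2e_k<2e_k$. Thus $B/16$ is covered by $\lceil k/2\rceil$ balls of radius $e_k/8$. Take $k+1$ points of $B$ at mutual distances above $e_k/2$. Each center of the covering is within $e_k/4$ of at most one of them. Hence we can select $\lceil k/2\rceil$ of these points at distance at least $e_k/8$ from $B/16$.

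Dilate the selected points by $16^j$, and give each the weight $m_j/(3nk_j)\ge1/(3n)$. They are at distance at least $\Delta_j$ from each other and from $16^{j-1}B$, which contains $0$ and all points of the earlier layers. Since $\Delta_j$ increases, they are also at distance at least $\Delta_j$ from the points of later layers. Lemmas \ref{lem:assouad} and \ref{lem:allocate} give
\[
(R_n^-)^p\gtrsim\frac1n\sum_{j\in J}16^{pj}e_{k_j}^p\sqrt{k_jm_j}=\frac1n\sum_{j\in J}16^{pj}m_j\psi_{m_j}^p\gtrsim\Psi_n(\infty)^p .
\]

\textit{Lower bound in (b).} By (a), only $p=1$ remains. By \eqref{eq:phi2} we may also assume $b_2>0$. Put $K=\lfloor b_1/b_2\rfloor$ and
\[
\gamma_m=\sqrt{b_1b_2\log(2m)/m}\;\mathbf 1(m\ge K^2).
\]
For $m<K^2$ we have $b_2\log2m\lesssim b_1$. So \eqref{eq:phi2} gives $\Psi_n(2)\lesssim\Psi_n(\infty)+\langle\gamma\rangle$. It suffices to show $R_n^-\gtrsim\langle\gamma\rangle$ when $\langle\gamma\rangle>0$.

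Apply Lemma \ref{lem:allocate} to $\gamma$, and discard the indices with $m_j<K^2$, which contribute nothing to (ii). With $a=c_2b_1$ and $b=c_2b_2$, consider the squares
\[
Q_{j,i}=16^j\big((a/2+ib/2,\,0)+[0,b/4]^2\big),\qquad0\le i<K .
\]
We have $S_2Q_{j,i}\subseteq16^jB$. The distance between two of the squares is at least the larger of their sides. Hence any $1$-Lipschitz functions on the individual squares, normalized to vanish at the centers, together form a $1$-Lipschitz function. Extending it to $\R^2$ and composing with $L_2$ gives a $1$-Lipschitz function on $\X$.

Take $\lfloor m_j/K\rfloor\ge\lfloor\sqrt{m_j}\rfloor$ independent uniform points in each $Q_{j,i}$, and let the $\xi_l$ be their images under $S_2$. Lemma \ref{lem:resample}, duality on each square and (M2) give
\[
R_n^-\gtrsim\frac1n\sum_jK\,16^jb\sqrt{\frac{m_j}K\log2m_j}\gtrsim\frac1n\sum_j16^jm_j\gamma_{m_j}\gtrsim\langle\gamma\rangle .
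\]

\textit{Part (c).} Here $r>2p$. For $m\in\D_n$,
\[
m^{p/r}\varphi_m(1)^p=\sum_{k\in\D_m}(k/m)^{1/2-p/r}\,k^{p/r}e_k^p .
\]
Young's convolution inequality in $\ell^{r/p}$ gives $\Psi_n(1)\le C_{p,q}\langle e\rangle$. Also $\langle e\rangle\le\Psi_n(\infty)$. By monotonicity, $n\langle e\rangle^r$ lies between $\sum_{k\le n}e_k^r$ and twice this sum. Now apply (a).
\end{proof}

\section{Proofs for the special cases}\label{app:special}
\begin{proof}[Proof of Theorem \ref{thm:euclid}]
Comparing volumes gives $k^{-1/d}\le e_k\le3k^{-1/d}$. If $(p,d)\ne(1,2)$, it follows that $\varphi_m(\theta_p^*)\asymp m^{-1/D}$ uniformly in $d$. Hence
\[
\Psi_n(\theta_p^*)\asymp\Big(\frac1n\sum_{m\in\D_n}m^{1-r/D}\Big)^{1/r}.
\]
This has order $n^{-1/D}$, $(\log(2n)/n)^{1/D}$ or $n^{-1/r}$, according as $r<D$, $r=D$ or $r>D$. The constants do not depend on $d$, since for fixed $(p,q)$ the nonzero values of $|1-r/D|$ are bounded away from zero.

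If $(p,d)=(1,2)$, then $\varphi_m(2)\asymp\sqrt{\log(2m)/m}$. The three orders become $\sqrt{\log(2n)/n}$, $n^{-1/2}\log2n$ and $n^{-1/r}$. Finally, $r=D$ is equivalent to $q=Dp/(D-p)$. Apply Theorem \ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:infinite}]
Fix an integer $d>r\vee2p$. Then $b_d>0$, and Lemma \ref{lem:geometry}(iii) gives $e_k\le(b_1/b_d)(e_k\wedge b_d)\le C(n/k)^{1/d}e_n$ for $k\le n$. Summing the two geometric series in \eqref{eq:def} gives $\Psi_n(1)\le C'e_n$. Also $\Psi_n(\infty)\gtrsim e_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In both cases we specify a compact symmetric star-shaped subset $B$ of the unit ball, and set $\rho(x)=\inf\{t>0:x\in tB\}$.

\textit{Case $p>1$.} Let $(u_i)$ be orthonormal, $a_i=i^{-1/(2p)}$, and $B=\bigcup_i[-a_i,a_i]u_i$. For $\eps\le1$,
\[
N_\eps(B)\lesssim1+\sum_{i:a_i>\eps}a_i/\eps\lesssim\eps^{-2p}.
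\]
Let $H=\sum_{i\le n}1/i$. Apply Lemma \ref{lem:assouad} with $x_i=a_iu_i$, $\Delta_i=a_i$ and $w_i=1/(2n)+1/(2iH)$ for $i\le n$. It gives $(R_n^-)^p\gtrsim\sqrt{H/n}$.

\textit{Case $p=1$.} For $y\in\{0,1\}^{\mathbb N}$ put $u(y)=\frac12(1,2^{-1}y_1,2^{-2}y_2,\dots)$, and let $B=\{tu(y):|t|\le1,\ y\in\{0,1\}^{\mathbb N}\}$. Then $N_\eps(B)\lesssim\eps^{-2}$. Identify $\Omega=[0,1)\times\{0,1\}^{\mathbb N}$ with a subset of $B$ through $(t,y)\mapsto\frac{1+t}2u(y)$. The distance between $(t,y)$ and $(t',y')$ is at least $\frac14(|t-t'|\vee2^{-j})$, where $j$ is the first index at which $y$ and $y'$ differ.

Let $\xi_l,\xi_l'$, $l\le n$, be independent and uniform on $\Omega$. We build a test function as a stopped sum of tents, adapting the method used for planar matching in \cite{AKT,Tal14}. Let $L=\lfloor\log_4n\rfloor$, and choose an integer $a$ with $AL\le4^a<4AL$, where $A$ is a large absolute constant. For large $n$ we have $a\le L/2$.

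For $a\le k\le L$, a rectangle of level $k$ is a set $F=I\times C$, where $I$ is a dyadic interval of length $2^{a-k}$ and $C$ fixes $y_1,\dots,y_k$. There are $2^{2k-a}$ of them. Put
\[
f_F(t,y)=2^{-a}\operatorname{dist}(t,\R\setminus I)(-1)^{y_{k+1}}\mathbf 1_F(t,y),\qquad D_F=\sum_l\big(f_F(\xi_l)-f_F(\xi_l')\big).
\]
Then $|f_F|\le2^{-k}$ and $\E D_F^2\asymp n2^{a-4k}$. Since $n2^{a-2k}\ge1$, also $\E D_F^4\lesssim(\E D_F^2)^2$, so $\E|D_F|\asymp(\E D_F^2)^{1/2}$. At each level, therefore,
\begin{equation}\label{eq:level}
\E\sum_F|D_F|\asymp2^{-a/2}\sqrt n .
\end{equation}

Fix the samples. Let $M_k$ be the sum of $\operatorname{sign}(D_F)\partial_tf_F$ over the rectangles of levels below $k$, using right derivatives. It is constant on rectangles of level $k$, and $(M_k)$ is a martingale on $\Omega$ with increments bounded by $2^{-a}$. Call a rectangle of level $k$ good if $|M_j|\le1$ on it for all $j\le k$. By Kolmogorov's inequality, the fraction of rectangles at any level that are not good is at most $L4^{-a}\le1/A$. By Cauchy--Schwarz, they contribute $O(A^{-1/2}2^{-a/2}\sqrt n)$ to \eqref{eq:level}. For $A$ large, \eqref{eq:level} thus also holds with the sum restricted to good rectangles.

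Let $f=\sum_{F\text{ good}}\operatorname{sign}(D_F)f_F$. It is continuous in $t$, and $|\partial_tf|\le2$ by the stopping rule. If $y$ and $y'$ first differ at index $j$, the terms of level $k<j-1$ agree at $(t,y)$ and $(t,y')$, and the other terms sum to $O(2^{-j})$. Hence $f$ is $O(1)$-Lipschitz, and it extends to $\ell^2$ with the same constant. Lemma \ref{lem:resample} gives
\[
R_n^-\gtrsim\frac1n\,\E\sum_{F\text{ good}}|D_F|\gtrsim(L-a)2^{-a/2}n^{-1/2}\gtrsim n^{-1/2}(\log n)^{3/4}.\qedhere
\]
\end{proof}

\end{document}
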